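# The Optimal Tradeoff Between Precision, Sparsification and Energy in Federated Learning at Low Uplink Rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A device in federated learning pays for the gradients it computes, the bits it keeps between steps, and the bits it uploads. We determine the optimal tradeoff among these resources for smooth strongly convex losses, in the limit of long training, large models and low uplink rates. Devices keep $n\ge1$ writable bits per parameter and upload $\rho$ bits per parameter per gradient, and the downlink is free. Relative to uncompressed training, the minimax squared error is multiplied by $\log_2(en/\rho)/(2n)$ if $\rho\le n4^{-n}$, and by $1+4^{-n}/(\rho\ln4)$ otherwise. The formula is exact up to a factor $1+o(1)$ in $\rho$ as $\rho\to0$, uniformly in $n$. The lower bound covers all interactive protocols. It is attained by sparsifying first and then running error feedback with random vector quantizers. When the uplink is expensive, this gives the minimum normalized energy up to a vanishing additive term, in a model where the cost of a step depends only on $n$. The optimal precision then minimizes the computation energy per bit and does not depend on the channel.

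**INDEX TERMS** Energy efficiency, federated learning, logarithmic Sobolev inequality, minimax bounds, quantization, sparsification.

## I. INTRODUCTION

Federated learning (FL) [1] moves training to battery-powered devices. These devices can save energy by working at low precision and by transmitting little. The two savings conflict, because a device that transmits little must accumulate many gradients in its small memory.

Marnissi, El Hammouti and Bergou [2], building on [3], formulate this conflict as an energy minimization. They select the computation precision, the transmission precision and the sparsification ratio of one algorithm, SQFL, by minimizing a convergence bound. We study the underlying question of how little energy *any* algorithm can use. We do not rely on the bound of [2], which stays finite even at sparsification ratio zero, when nothing is sent.

### A. LEARNING WITH LIMITED PRECISION

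Summing a random stream approximately requires logarithmically many bits [4]. The closest result to ours is due to Wu, Wang and Deng [5]. They find, up to constant factors, the minimax rate of streaming Gaussian mean estimation with a finite state. Their converse tracks the smoothed entropy of the score, and their algorithm reuses its workspace across groups of coordinates. We use both ideas. Their model has no uplink.

### B. LEARNING WITH LIMITED COMMUNICATION

Lower bounds under an uplink budget are known through Fisher information [6] and for quantized gradient oracles [7], [8]. They do not quantify the benefit of a finite device memory. Error feedback [9] uses such a memory, and Li et al. [10] compress its buffer and prove convergence. Our algorithm uses their recursion. Yang, Grover and Kar [11] show how distortion accumulates when a Gaussian sum is repeatedly recompressed, and they match their bounds at vanishing distortion. Here the relative distortion can be close to one.

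### C. CONTRIBUTION

All results concern the strongly convex model of Section II, with the number of steps tending to infinity first.

- We give an algorithm whose slowdown, in large dimension, is at most an explicit function $\Phi(n,\rho)$.
- We prove that for $n\ge1$ no protocol, in any dimension, has slowdown below $\Phi(n,(1+o(1))\rho)$ as $\rho\to0$. For fixed $n$, the uplink rate needed for a large slowdown $\varphi$ is therefore $(e+o(1))\,n\,4^{-n\varphi}$. Bounds on the slowdown up to constant factors would not even determine the exponent.
- We solve the energy minimization in the limit of an expensive uplink.

The main difficulty is that an optimal device keeps information in only some directions, and these directions may depend on the data. We handle this with a logarithmic Sobolev inequality for entropy maximizers in the convex order. It plays the role that Brendle's inequality [12] plays for submanifolds.

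Section II gives the model and Section III the algorithm. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathrm{Id}$ is the identity matrix, and $\mathrm{Var}$ is the trace of the covariance.

## II. SYSTEM MODEL

### A. LEARNING MODEL

A server and $N$ devices minimize $F=\frac1N\sum_kf_k$ over $\mathcal W=[-M,M]^d$. The minimizer is $w^*$.

*Assumption 1:* $F$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f_k\|\le H$ on $\mathcal W$. Each query at $w$ gives device $k$ a fresh unbiased estimate of $\nabla f_k(w)$ with variance at most $\sigma^2$.

We take $L\ge\mu$ and $H\ge2\mu M\sqrt d$, so that the class contains the quadratics $\frac\mu2\|w-w^*\|^2$. The local losses may differ.

### B. COMPUTATION AND TRANSMISSION MODEL

The transcript $\Pi_t$ consists of public randomness and the first $t$ messages. Everyone can read it for free. Step $t=1,\dots,T$ runs as follows.

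1. A device $k_t$ and a point $w_t\in\mathcal W$ are chosen as functions of $\Pi_{t-1}$.
2. That device obtains one stochastic gradient at $w_t$.
3. From this gradient, its state and $\Pi_{t-1}$, it computes a message $B_t$ and a new state. The computation is arbitrary and may be randomized.

A state has at most $nd$ bits, and initial states are constant. Given $\Pi_{t-1}$, the possible messages form a prefix-free code. The expected total length of the messages is at most $\rho dT$ on every instance. The output $\hat w$ is a function of $\Pi_T$. We call this an $(n,\rho)$-*protocol*.

Thus $n$ counts what a device carries from one step to the next. The broadcast model is read-only and is not counted. For example, SQFL with $n$-bit local weights, $I$ local steps, $m$-bit uploads and sparsification ratio $\gamma$ has $\rho=\gamma m/I$, plus any index bits.

Following [2], we charge energy $E^C(n)>0$ per parameter for each step and $E^{UL}$ for each uploaded bit. The step cost depends only on the budget $n$, not on how the bits are used.

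## III. SPARSIFIED ERROR FEEDBACK ALGORITHM

### A. QUANTIZER

To quantize $x\in\mathbb R^p$ at rate $r$, draw $2^{\lfloor rp\rfloor}$ fresh public unit vectors uniformly at random. Let $u(x)$ be the one best aligned with $x$, and let $\sqrt\beta$ be their expected cosine. Round $\|x\|$ without bias to an adjacent multiple $\hat x$ of $\sigma/d$, and set $\mathcal Q_r(x)=\sqrt\beta\,\hat x\,u(x)$. Rotation invariance gives

$$\mathbb E\mathcal Q_r(x)=\beta x,\qquad \mathbb E\|\mathcal Q_r(x)\|^2\le\beta\big(\|x\|^2+\sigma^2/d^2\big).\tag{1}$$

The classical spherical cap estimate [13] gives $\beta\to1-4^{-r}$ as $p\to\infty$. The rounded norms are always uploaded, so only a codeword index is stored.

### B. TRAINING

Fix $z=d/p\ge1$ and $\rho'<\rho$. The sparsification ratio is $\gamma=1/z$. Let $\beta_1$ and $\beta_2$ be the values of $\beta$ at rates $\rho'z$ and $nz$, and let $\omega=(1-\beta_1)\beta_2$.

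**Algorithm 1** Gradient estimation on a window of $p$ coordinates

> **Input:** a point $w$, a public offset $c$, a length $m$. Set $r_0=0$.
> **for** $t=1,\dots,m$ **do**
> &emsp;Let $g_t$ be a stochastic gradient at $w$, restricted to the window.
> &emsp;Set $x_t=r_{t-1}+g_t-c$.
> &emsp;Upload $q_t=\mathcal Q_{\rho'z}(x_t)$ and store $r_t=\mathcal Q_{nz}(x_t-q_t)$.
> **end for**
> The server outputs $c+\kappa_m^{-1}\sum_tq_t$, where $\kappa_m=\beta_1\sum_{t=1}^m\frac{1-\omega^t}{1-\omega}$.

In round $j$, every device processes each of the $d$ cyclic windows of $p$ consecutive coordinates. On each window, a pilot run with $\lceil\sqrt m\rceil$ steps and $c=0$ supplies the offset for a main run with $m$ steps. The server averages the $Np$ estimates of each coordinate and takes a projected gradient step of size $1/(\mu j)$.

## IV. OPTIMAL TRADEOFF AND MINIMUM ENERGY

### A. PROBLEM FORMULATION

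Let $\mathcal R_{d,T}(n,\rho)$ be the minimax value of $\mathbb E\|\hat w-w^*\|^2$ over $(n,\rho)$-protocols and instances satisfying Assumption 1. Without compression it is asymptotic to $\sigma^2/(\mu^2T)$. Define the *slowdown*

$$\Phi^*(n,\rho)=\limsup_{d\to\infty}\limsup_{T\to\infty}\frac{\mu^2T}{\sigma^2}\mathcal R_{d,T}(n,\rho).$$

A small squared error $\epsilon$ then takes about $\Phi^*\sigma^2/(\mu^2\epsilon)$ steps. In units of $d\sigma^2/(\mu^2\epsilon)$, the minimum energy is

$$\mathcal E=\min_{n\in\{1,\dots,n_{\max}\}}\ \inf_{\rho>0}\ \big(E^C(n)+E^{UL}\rho\big)\,\Phi^*(n,\rho).\tag{2}$$

### B. MATCHING BOUNDS

Define

$$\Phi(n,\rho)=\min_{z\ge1}\Big\{z+\frac{4^{-nz}}{\rho\ln4}\Big\}=\begin{cases}\dfrac{\log_2(en/\rho)}{2n},&\rho\le n4^{-n},\\[2mm]1+\dfrac{4^{-n}}{\rho\ln4},&\rho\ge n4^{-n}.\end{cases}\tag{3}$$

**Theorem 1:** For all $n,\rho>0$, we have $\Phi^*(n,\rho)\le\Phi(n,\rho)$.

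*Proof:* See Appendix C.1. ■

**Theorem 2:** There are absolute constants $C,\rho_0>0$ such that, for all $n\ge1$, $0<\rho\le\rho_0$, $d$ and $N$,

$$\liminf_{T\to\infty}\frac{\mu^2T}{\sigma^2}\mathcal R_{d,T}(n,\rho)\ \ge\ \Phi\Big(n,\Big(1+\frac{C}{\ln\ln(1/\rho)}\Big)\rho\Big).$$

*Proof:* See Appendix C.7. ■

Since $F(\hat w)-F(w^*)\ge\frac\mu2\|\hat w-w^*\|^2$, Theorem 2 also bounds the excess loss considered in [2].

The minimizer in (3) gives the sparsification ratio

$$\gamma=\min\Big\{1,\frac{2n}{\log_2(n/\rho)}\Big\}.$$

Thus sparsification starts at $\rho=n4^{-n}$. Below this rate, a device keeps fewer coordinates, each with $\frac12\log_2(n/\rho)$ bits. For $n=2$ and $\rho=10^{-3}$, the choice $z=1$ gives a slowdown bound of about $46$, while $\gamma\approx0.36$ gives about $3.1$.

### C. MINIMUM ENERGY

**Corollary 1:** Fix $n_{\max}$ and $E^C$. Let $E_b=\min_{n\le n_{\max}}E^C(n)/n$ and $\Gamma=E^{UL}/E_b$. As $\Gamma\to\infty$,

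$$\mathcal E=\frac{E_b}{2}\log_2\big(e^2\,\Gamma\ln\Gamma\big)+o(1).$$

This value is attained by any $n$ that minimizes $E^C(n)/n$, with $\rho=n/(\Gamma\ln\Gamma)$ and $\gamma\sim2n/\log_2\Gamma$.

*Proof:* See Appendix C.8. ■

In this regime the hardware fixes the precision, and the channel fixes the sparsification.

## V. CONCLUSION

We have determined the low-rate tradeoff between precision, communication and accuracy for strongly convex FL at every precision $n\ge1$, together with the resulting minimum energy. The results are asymptotic, and the error term in Theorem 2 decays slowly. We do not claim that (3) is exact at moderate rates. The algorithm uses exponentially large codebooks, whose search cost is not charged. Efficient quantizers with the same constant, a charged downlink and nonconvex losses are left open.

## APPENDIX

### A. NOTATIONS

Throughout, $G$ is a standard Gaussian vector independent of all other variables. Differential entropy $h$ is measured in nats per coordinate and shifted so that $h(G)=0$. Likewise, $J$ is the trace of the Fisher information divided by $d$. For a functional $\Theta$ of laws, $\Theta(X|B)$ is its average over the conditional laws given $B$.

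Call $X'$ an *extension* of $X$ if $\mathbb E[X'|X]=X$. Define

$$\Psi_s(X)=\sup_{X'\text{ extension of }X}\Big\{h(X')-\frac{\mathbb E\|X'-X\|^2}{2sd}\Big\}.$$

Let $\Theta$ be $\Psi_s$ with $s>0$, or $X\mapsto h(X+\sqrt sG)$ with $s\ge0$. Then $\Theta$ is translation invariant, and for discrete $B$ with Shannon entropy $\mathsf H(B)$,

$$\Theta(X)\le\Theta(X|B)+\mathsf H(B)/d.\tag{4}$$

For $\Psi_s$, this follows by generating $X'$ from $X$ independently of $B$. Composing extensions gives

$$\Psi_s(U)\le\Psi_s(V)+\frac{\mathbb E\|U-V\|^2}{2sd}\quad\text{if }\mathbb E[U|V]=V.\tag{5}$$

With $Y=V+\sqrt sG$, we also have

$$\frac{\ln s-1}2\le\Psi_s(V)\le h(Y)-\frac12+\frac{\mathbb E\,\mathrm{Var}(V|Y)}{2sd}.\tag{6}$$

For the left side, take $X'=Y$. For the right side, generate $X'$ from $V$ independently of $Y$. Then $h(X')\le h(Y)-\frac12\ln s+h(X'|Y)$, and $h(X'|Y)\le\frac12(\ln s-1)+\mathbb E\,\mathrm{Var}(X'|Y)/(2sd)$.

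### B. USEFUL LEMMAS

The hard instance has $f_k(w)=\frac\mu2\|w-w^*\|^2$. Its stochastic gradients are $\mu(w-w^*)-\sigma Z_t/\sqrt d$, with independent standard Gaussian $Z_t$. A query is equivalent to observing $\vartheta+Z_t$, where $\vartheta=\mu\sqrt d\,w^*/\sigma$. Put $\hat n=n\ln2$ and $\hat\rho=(\rho+Nn/T)\ln2$.

**Lemma 1:** Fix an $(n,\rho)$-protocol and $w^*$. There are variables $(\Pi,S,U)$, where $S$ takes at most $2^{nd}$ values, with the following properties. Put $V=\mathbb E[U|\Pi,S]$, $\xi=U-V$, $\delta=\mathbb E\|\xi\|^2/d$ and $\eta=1-\delta$. Then $0<\delta\le1$, and the Fisher information of $\Pi_T$ about $\vartheta$ has trace at most $dT\eta$. Moreover, for each $\Theta$ in (4),

$$\Theta(V+G|\Pi)\le\Theta(U|\Pi)+\hat\rho,\qquad h(U|\Pi)-h(U|\Pi,S)\le\hat n.\tag{7}$$

**Lemma 2:** Let $0<s<u$, and suppose that $\chi(s):=u-2s-s\ln(u/s)\ge0$. If $\mathbb E\|X\|^2<\infty$, then $\Psi_s(X)$ is attained by an extension $X'$ that satisfies

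$$\Psi_s(X)+\frac u2J(X')\ge\frac12\ln(eu)+\chi(s)\,\frac{\mathbb E\|X'-X\|^2}{2s^2d}.\tag{8}$$

The remaining lemmas concern the variables of Lemma 1. All entropies, informations and conditional moments are henceforth also conditioned on $\Pi$. Define

$$Y_s=V+\sqrt sG,\quad I(s)=h(Y_s)-\tfrac12\ln s,\quad A_s=\mathrm{Cov}(V|Y_s)/s,\quad a(s)=\mathbb E\operatorname{tr}A_s/d.$$

Here $0\le a\le1$, and $I(s)$ is the mutual information per coordinate between $V$ and $Y_s$. The identities of [14], [15] for Gaussian channels read

$$I'(s)=-\frac{a(s)}{2s},\qquad (sa(s))'=\mathbb E\operatorname{tr}A_s^2/d.\tag{9}$$

In particular $sa(s)$ is nondecreasing, so $a(s)\le2I(s)$.

Given $\Pi$, write the density of $Y_s$ as $\exp(\psi_s(y)-\|y\|^2/2s)$. The function $\psi_s$ is convex, with $s\nabla\psi_s(Y_s)=\mathbb E[V|Y_s]$ and $s\nabla^2\psi_s(Y_s)=A_s$. Let

$$\Delta(s)=\frac sd\,\mathbb E\big[\psi_s(Y_s+\xi)-\psi_s(Y_s)\big]\ge0.$$

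Let $P_s$ project onto the eigenspaces of $A_s$ with eigenvalue at least $\frac12$, and let $Q_s=\mathrm{Id}-P_s$.

**Lemma 3 (large scales):** Let $\eta>0$ and $u=\eta/(2\hat\rho)$. For $0<s\le u/4$,

$$I(s)\ge\frac\eta2\ln\frac us-\frac{3s}u-\frac1s.$$

**Lemma 4 (intermediate and small scales):** For $1\le s'<s''$,

$$I(s')-I(s'')\ge\frac\eta2\ln\frac{s''}{s'}+\int_{s'}^{s''}\Delta(s)\frac{ds}s-\hat\rho s''-\frac1{s'}.\tag{10}$$

For an integer $K\ge2$, let $c_K=\ln K-\sum_{k=2}^K1/k\in(0,1)$. For every $s>0$,

$$I(1)\ge I(K)+\frac\eta2\ln K+\frac{c_K}2\Big(\delta-\frac{\mathbb E\operatorname{tr}Q_s}d\Big)-\frac{\mathbb E\|P_s\xi\|^2}{2d}-K\hat\rho-\frac{K^2}s.\tag{11}$$

**Lemma 5 (rounding error):** For $s\ge1$, $\theta\ge0$ and $\Lambda\ge2$,

$$\Lambda\Delta(s)-\frac{\mathbb E\|P_s\xi\|^2}{2d}-h(U|S)\ge\frac{\eta-\theta\delta}2+\frac{\mathbb E\ln\det(\theta\,\mathrm{Id}+Q_s+\Lambda A_s)}{2d}-\frac{2\Lambda}{\sqrt s}.$$

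### C. PROOFS

#### 1) PROOF OF THEOREM 1

Consider one run of Algorithm 1. Let $y_t=g_t-c$ have mean $b$ and variance $v$, and put $\alpha=\beta_1/(1-\omega)$. The implicit constants below depend only on $\beta_1,\beta_2$.

By (1), $\mathbb E[r_t|x_t]=\omega x_t$. Hence $\mathbb E\sum_tq_t=\kappa_mb$, so the output is unbiased. Also $\kappa_m=\alpha m-O(1)$ and $\|\mathbb Er_t\|=O(\|b\|)$. By (1) again, $\mathbb E\|r_t\|^2\le\omega\,\mathbb E\|x_t\|^2+2\sigma^2/d^2$. Therefore

$$\mathbb E\|x_t\|^2\le v/(1-\omega)+O(\|b\|^2+\sigma^2/d^2).$$

Define

$$D_t=q_t+\alpha r_t-\alpha x_t=(1-\alpha\beta_2)(q_t-\beta_1x_t)+\alpha\big(r_t-\beta_2(x_t-q_t)\big).$$

The last two terms are orthogonal martingale differences. Computing their second moments with (1) gives

$$\mathbb E\|D_t\|^2\le\alpha(1-\alpha)(1-\omega)\,\mathbb E\|x_t\|^2+O(\sigma^2/d^2).$$

Now $\sum_tq_t=\alpha\sum_ty_t+\sum_tD_t-\alpha r_m$, and the $D_t$ are orthogonal to all $y_{t'}-b$. The output therefore has variance at most

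$$\frac{1+O(m^{-1/2})}m\Big(\frac v\alpha+O(\|b\|^2+\sigma^2/d^2)\Big).$$

Applied to the pilot run, this shows that $\mathbb E\|b\|^2\to0$ in the main run as $m\to\infty$, uniformly over instances.

The values of $v$ over the $d$ windows sum to at most $p\sigma^2$. With $R$ rounds and $T$ steps in total, each round thus gives an unbiased estimate of $\nabla F$ with variance at most

$$\bar v=\big(z/\alpha+O(z^2/d^2)+o(1)\big)\,\sigma^2R/T.$$

Let $e_j$ be the mean squared error before round $j$. Since projection is nonexpansive,

$$e_{j+1}\le\Big(1-\frac2j+\frac{L^2}{\mu^2j^2}\Big)e_j+\frac{\bar v}{\mu^2j^2}.$$

Multiply by $j^2$ and iterate from any $j_0\ge2$. This gives

$$R^2e_{R+1}\le\exp\Big(\frac{L^2}{\mu^2}\sum_{j\ge j_0}\frac1{(j-1)^2}\Big)\Big(4dM^2j_0^2+\frac{R\bar v}{\mu^2}\Big).$$

Take $m\sim T^{1/3}$, so that $R\bar v\to\infty$. Letting $T\to\infty$ and then $j_0\to\infty$ bounds the slowdown by $z/\alpha+O(z^2/d^2)$.

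The stored index has $\lfloor nd\rfloor$ bits, and the uploaded index has $\lfloor\rho'd\rfloor$ bits. With a universal integer code, the norms cost $O(\log d)$ expected bits per step, since the pilots are a vanishing fraction of the steps. The budget therefore holds for large $d$.

Finally, let $d\to\infty$ with $z$ tending to the minimizer in (3), and then let $\rho'\uparrow\rho$. We obtain

$$\frac z\alpha\to z\Big(1+\frac{4^{-nz}}{4^{\rho z}-1}\Big)\le z+\frac{4^{-nz}}{\rho\ln4}.\qquad■$$

#### 2) PROOF OF LEMMA 1

The score recursion below follows [5], and the orthogonality argument is the distortion accumulation of [11].

Let $S_t^k$ be the state of device $k$ after step $t$. Set $v_0^k=0$ and

$$U_t=v_{t-1}^{k_t}+Z_t,\qquad v_t^{k_t}=\mathbb E[U_t|\Pi_t,S_t^{k_t}],\qquad\xi_t=U_t-v_t^{k_t}.$$

For $k\ne k_t$, set $v_t^k=v_{t-1}^k$.

By induction, the private histories of the devices are independent given the transcript, and a step does not change the conditional law of an inactive device. Hence $\xi_t$ is centered given $\Pi_t$ and all states at time $t$. The future depends on the past only through these variables, so $\xi_t$ is orthogonal to the later $\xi_{t'}$ and to $\sum_kv_T^k$.

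In the identity $\sum_tZ_t=\sum_kv_T^k+\sum_t\xi_t$, conditioning on $\Pi_T$ removes the last sum. The score of the transcript is $\mathbb E[\sum_tZ_t|\Pi_T]$. Its second moment is therefore at most

$$\mathbb E\Big\|\sum_kv_T^k\Big\|^2=dT-\sum_t\mathbb E\|\xi_t\|^2.$$

At step $t$, the potential $\sum_k\Theta(v_t^k+G|\Pi_t)$ changes by

$$\Theta(v_t^{k_t}+G|\Pi_t)-\Theta(U_t|\Pi_{t-1}).$$

Applying (4) with $B=S_T^k$ shows that its total increase is at most $N\hat n$. By (4) and Kraft's inequality,

$$\sum_t\Theta(U_t|\Pi_{t-1})\le\sum_t\Theta(U_t|\Pi_t)+T\rho\ln2.$$

Choose $t$ uniformly, and take $\Pi=(t,\Pi_t)$, $S=S_t^{k_t}$ and $U=U_t$. This proves the first part of (7). The second part is (4) with $B=S$. It implies $h(U|\Pi,S)>-\infty$, so $\delta>0$. ■

#### 3) PROOF OF LEMMA 2

Let $\gamma_s=\mathcal N(0,s\,\mathrm{Id})$. Every extension satisfies $\mathbb E\|X'-X\|^2=\mathbb E\|X'\|^2-\mathbb E\|X\|^2$. Maximizing the objective in $\Psi_s(X)$ thus amounts to minimizing the relative entropy $D(X'\|\gamma_s)$.

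*Step 1: the optimizer for finite support.* Let $X=x_i$ with probability $p_i>0$. Put $\psi(y)=\max_i\{a_i+\langle b_i,y-x_i\rangle\}$, and minimize

$$\ln\int e^\psi d\gamma_s-\sum_ip_ia_i$$

over $(a_i,b_i)_i$. This function is convex, and it is coercive modulo a common shift of the $a_i$. Normalize a minimizer so that $\nu=e^\psi\gamma_s$ is a probability measure, and let $X'\sim\nu$.

At the minimizer, zero is a subgradient. This provides a randomized choice $i$ among the indices that attain the maximum at $X'$, such that $i$ has law $(p_i)$ and $\mathbb E[X'|i]=x_i$. Thus $X'$ is an extension of $X$, and $D(\nu\|\gamma_s)=\sum_ip_ia_i$. Any extension $X''$ satisfies $D(X''\|\gamma_s)\ge\mathbb E\psi(X'')\ge\sum_ip_ia_i$, so $X'$ is optimal.

Let $\mathcal C$ be the maximal convex cell that contains $X'$ and on which $\psi$ is affine. It is determined by $i$, so

$$\mathbb E\,\mathrm{Var}(X'|\mathcal C)\ge\mathbb E\|X'-X\|^2=:md.$$

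*Step 2: the deficit.* Let $f$ be the negative log-density of $\nu$, and let $\varrho=X'/u-\nabla f(X')$. De Bruijn's identity along the Ornstein–Uhlenbeck flow gives the standard formula for the deficit in the logarithmic Sobolev inequality (cf. [16]):

$$h(X')+\frac u2J(X')-\frac12\ln(eu)=\frac{u^2}{2d}\int_0^\infty\frac{\mathbb E\,\mathrm{Var}(\varrho\,|X'+\sqrt\tau G)}{(u+\tau)^2}\,d\tau.\tag{12}$$

Given $\mathcal C$, the vector $\varrho$ equals $(1/u-1/s)X'$ plus a constant. Also, $X'$ is a Gaussian of covariance $s\,\mathrm{Id}$ restricted to a convex set.

Let $\mathsf m(t)=\mathbb E\,\mathrm{Var}(X'|\mathcal C,X'+t^{-1/2}G)$. By the Brascamp–Lieb inequality [17], the corresponding posterior covariance is at most $(1/s+t)^{-1}\mathrm{Id}$. The derivative $\mathsf m'(t)$ is minus the expected trace of the square of this covariance [15]. Hence $\mathsf m'\ge-\mathsf m/(1/s+t)$, which gives $\mathsf m(1/\tau)\ge md\,\tau/(s+\tau)$.

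Conditioning on $\mathcal C$ can only decrease the integrand in (12). The right side of (12) is therefore at least

$$\frac{(u-s)^2m}{2s^2}\int_0^\infty\frac{\tau\,d\tau}{(s+\tau)(u+\tau)^2}=\frac m{2s}\Big(\frac us-1-\ln\frac us\Big).$$

Subtracting $m/(2s)$ proves (8).

*Step 3: general $X$.* Let $X_k\to X$ in $L^2$ be conditional expectations on finite partitions, with optimizers $\nu_k=e^{\psi_k}\gamma_s$. Every extension of $X$ is an extension of $X_k$. So $D(\nu_k\|\gamma_s)$ is at most the optimal value for $X$, and the $\nu_k$ have bounded second moments.

The functions $e^{\psi_k}$ are convex and integrate to one, so they are locally uniformly bounded. By tightness, each $\psi_k$ exceeds a fixed constant somewhere in a fixed ball. Along a subsequence, $\psi_k$ therefore converges locally uniformly to a finite convex function $\psi$, and the gradients converge almost everywhere.

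The limit $\nu=e^\psi\gamma_s$ is a probability measure. Testing with Lipschitz convex functions shows that it dominates $X$ in the convex order. By Strassen's theorem [18], it is the law of an extension. Lower semicontinuity of relative entropy shows that this extension is optimal and that $\Psi_s(X_k)\to\Psi_s(X)$.

The negative log-densities satisfy $f_k(y+v)\le f_k(y)+\langle\nabla f_k(y),v\rangle+\|v\|^2/2s$. Exponentiating and integrating in $y$ gives

$$\int e^{-\langle v,\nabla f_k\rangle}d\nu_k\le e^{\|v\|^2/2s}.$$

So the squared scores are uniformly integrable, and $J(\nu_k)\to J(\nu)$. Second moments are lower semicontinuous and $\chi(s)\ge0$, so (8) passes to the limit. ■

#### 4) PROOF OF LEMMA 3

The function $\chi$ is decreasing on $(0,u]$ and has a simple zero $s_0>u/4$. Fix a value of $\Pi$, and let $\Psi(t,s)=\Psi_s(V+\sqrt tG)$.

Adding independent noise to an extension shows that $\Psi$ is nondecreasing in $t$. By (5), it is Lipschitz in $t$. It is also monotone and convex in $1/s$.

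Let $X'$ be the optimizer of Lemma 2 for $X=V+\sqrt tG$. Keeping $X'$ fixed while varying $s$, and adding noise to $X'$ while increasing $t$, gives almost everywhere

$$\partial_s\Psi=\frac{\mathbb E\|X'-X\|^2}{2s^2d},\qquad\partial_t\Psi\ge\frac{J(X')}2.$$

Thus (8) becomes $\Psi+u\,\partial_t\Psi\ge\frac12\ln(eu)+\chi\,\partial_s\Psi$ for $s<s_0$.

Let $\bar\Psi(s)$ be the average of $\Psi$ over $t\in[0,1]$ and over $\Pi$. By (7) and (5), $\Psi_s(V+G)-\Psi_s(V)\le\hat\rho+\delta/(2s)$. Since $u\hat\rho=\eta/2$, we obtain

$$\bar\Psi-\chi\bar\Psi'\ge\frac12\ln u+\frac\delta2-\frac{u\delta}{2s}.$$

The function $\Psi^0(s)=\frac\delta2(\ln s-1)+\frac\eta2\ln u$ satisfies this with equality. Hence $E=\bar\Psi-\Psi^0$ obeys $\chi E'\le E$.

Suppose that $E$ is negative somewhere in $(0,s_0)$. Since $\int^{s_0}ds/\chi=\infty$, Grönwall's inequality gives $E\to-\infty$ as $s\uparrow s_0$. This contradicts (6). So $\bar\Psi\ge\Psi^0$ on $(0,s_0)$.

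By (5), $\bar\Psi(s)\le\Psi_s(V)+1/s$. The upper bound in (6) and the first identity in (9) now give

$$-s^2\Big(\frac{I(s)}s\Big)'=I(s)+\frac{a(s)}2\ge\frac\eta2\Big(1+\ln\frac us\Big)-\frac1s.$$

Divide by $s^2$, integrate up to $u/4$, and use $I\ge0$ and $2\ln4<3$. ■

#### 5) PROOF OF LEMMA 4

Bound $h(U+\sqrt sG)$ by its cross entropy against the density of $Y_s$. Since $\xi$ is centered given $S$,

$$h(U+\sqrt sG)\le h(Y_s)+\frac\delta{2s}-\frac{\Delta(s)}s.$$

By (7), the left side is at least $h(Y_{s+1})-\hat\rho$. Hence

$$I(s)-I(s+1)\ge\frac\eta{2s}+\frac{\Delta(s)}s-\hat\rho-\frac1{4s^2}.$$

The integral of the left side over $[s',s'']$ is at most $I(s')-I(s''+1)\le I(s')-I(s'')+1/(2s'')$. This proves (10).

For (11), let $W$ be a copy of $Y_s$ with its own independent noise, and let $P=P_s$ and $Q=Q_s$ be computed from $W$. For an integer $k\ge1$, let $f$ be the negative log-density of $V+(k\,\mathrm{Id}+Q)^{1/2}G$ given $W$. As for any mixture of Gaussians with a common covariance,

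$$\nabla^2f\preceq(k\,\mathrm{Id}+Q)^{-1}=\frac{\mathrm{Id}}{k+1}+\frac P{k(k+1)}.$$

The vector $\xi$ is centered given $(S,W,G)$. Taylor's formula therefore gives

$$\mathbb Ef(Y_k+\xi)\le\mathbb Ef(Y_k)+\frac{\delta d}{2(k+1)}+\frac{\mathbb E\|P\xi\|^2}{2k(k+1)}.$$

By data processing, $\mathbb Ef(Y_k)$ exceeds the conditional entropy of $Y_k$ given $W$ by at most the relative entropy of $\mathcal N(0,k\,\mathrm{Id})$ from $\mathcal N(0,k\,\mathrm{Id}+Q)$. Consequently,

$$h(Y_k+\xi|W)\le h(Y_k|W)+\frac{\mathbb E\operatorname{tr}Q}{2d}\Big(\ln\frac{k+1}k-\frac1{k+1}\Big)+\frac\delta{2(k+1)}+\frac{\mathbb E\|P\xi\|^2}{2dk(k+1)}.$$

Removing the conditioning on $W$ costs at most $k/(2s)$. Indeed, in terms of mutual information $\mathsf I$,

$$\mathsf I(Y_k+\xi;W)-\mathsf I(Y_k;W)\le\mathsf I(V;W|Y_k)\le\frac{dk}{2s}.$$

Now use $h(Y_{k+1})\le h(Y_k+\xi)+\hat\rho$, and sum over $k=1,\dots,K-1$. ■

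#### 6) PROOF OF LEMMA 5

Condition on $(\Pi,S)$, so that $V$ is fixed. Let $\bar A$ and $\bar Q$ be the conditional means of $A_s$ and $Q_s$. Put $\Omega=\theta\,\mathrm{Id}+\bar Q+\Lambda\bar A$. Since $\Lambda\ge2$, we have $\Omega\succeq\mathrm{Id}$.

Talagrand's inequality [19] states that the squared Wasserstein distance to a standard Gaussian is at most twice the relative entropy. Applied to $\Omega^{1/2}\xi$, it couples $\xi$ with $\zeta\sim\mathcal N(0,\Omega^{-1})$ so that

$$\mathbb E\langle\Omega\zeta,\xi\rangle\ge d+d\,h(\xi)+\tfrac12\ln\det\Omega.\tag{13}$$

With $\Omega_0=\theta\,\mathrm{Id}+\bar Q\succeq0$, we also have

$$\tfrac12\mathbb E\langle\Omega_0\xi,\xi\rangle\ge\mathbb E\langle\Omega_0\zeta,\xi\rangle-\tfrac12\operatorname{tr}(\Omega_0\Omega^{-1}).\tag{14}$$

We need a similar bound for $\Delta(s)$. Let $\Sigma=(\mathrm{Id}-\Omega^{-1}/s)^{1/2}$ and $G'=\Sigma G+\zeta/\sqrt s$, so that $G'$ is standard Gaussian. Put $\hat V=s\nabla\psi_s(V+\sqrt sG')$. Convexity of $\psi_s$ gives

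$$s\,\mathbb E\big[\psi_s(V+\xi+\sqrt sG)-\psi_s(V+\sqrt sG')\big]\ge\mathbb E\big\langle\hat V,\ \xi+\sqrt s(G-G')\big\rangle.$$

By Gaussian integration by parts,

$$\hat V=\mathbb E\hat V+\sqrt s\,\bar AG'+\phi(G'),$$

where $\phi$ has Hermite degree at least two and $\mathbb E\|\phi\|^2\le\mathbb E\|\hat V-V\|^2$. Since $\mathbb E[G|G']=\Sigma G'$,

$$\mathbb E\langle\hat V,\sqrt s(G-G')\rangle=s\operatorname{tr}\big(\bar A(\Sigma-\mathrm{Id})\big)\ge-\tfrac12\operatorname{tr}(\bar A\Omega^{-1})-\frac{\operatorname{tr}\bar A}{2s}.$$

The canonical correlations between $G'$ and $\zeta$ are at most $s^{-1/2}$. Conditioning on $\zeta$ therefore shrinks the $L^2$ norm of $\phi(G')$ by a factor of at least $s$. Since $\xi$ is centered and is independent of $G'$ given $\zeta$,

$$\mathbb E\langle\hat V,\xi\rangle\ge\mathbb E\langle\bar A\zeta,\xi\rangle-\frac1s\big(\mathbb E\|\phi\|^2\,\mathbb E\|\xi\|^2\big)^{1/2}.$$

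Now average over $(\Pi,S)$, using $\mathbb E\|\hat V-V\|^2\le sd$, $\mathbb E\|\xi\|^2\le d$ and $\mathbb E\operatorname{tr}\bar A\le d$. This gives

$$d\,\Delta(s)\ge\mathbb E\langle\bar A\zeta,\xi\rangle-\tfrac12\mathbb E\operatorname{tr}(\bar A\Omega^{-1})-2d/\sqrt s.$$

Multiply by $\Lambda$, add (14), and apply (13). We obtain

$$\Lambda\Delta(s)+\frac{(\theta+1)\delta}2-\frac{\mathbb E\|P_s\xi\|^2}{2d}\ge\frac12+h(U|S)+\frac{\mathbb E\ln\det\Omega}{2d}-\frac{2\Lambda}{\sqrt s}.$$

Concavity of $\ln\det$ completes the proof. ■

#### 7) PROOF OF THEOREM 2

Let $\lambda=\ln(1/\hat\rho)$ be large. All implicit constants are absolute. We show that the variables of Lemma 1 satisfy

$$\frac1\eta\ge\min_{z\ge1}\Big\{z+\frac{e^{-2\hat nz}}{2\hat\rho\,e^{O(1/\ln\lambda)}}\Big\}.\tag{15}$$

Since $n\ge1$, the right side is less than $\lambda$. We may therefore assume that $\eta\ge1/\lambda$. Set

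$$u=\frac\eta{2\hat\rho},\quad K=\lceil\lambda^3\rceil,\quad s_1=\lambda^9,\quad s_2=\frac u{\lambda^3},\quad\Lambda=\ln\frac{s_2}{s_1},\quad\ell=\ln\Lambda+c_K.$$

Both $\Lambda$ and $\ln u$ equal $\lambda-O(\ln\lambda)$. Let $\langle\cdot\rangle$ denote the average over $[s_1,s_2]$ with respect to $ds/(\Lambda s)$. By (10) and (9),

$$I(K)\ge I(s_2)+\frac\eta2\ln\frac{s_2}K+\Lambda\langle\Delta\rangle-O(\lambda^{-3}),\qquad\langle a\rangle\ge\eta-O(\lambda^{-3}).\tag{16}$$

*Step 1: a scalar inequality.* For $y\ge0$ and $\theta\ge0$, let $q=\mathbf 1\{y<1/2\}$. We claim that

$$\ln(\theta+q+\Lambda y)-c_Kq\ge\ln(\theta+\Lambda)-\ell(1-y)^2-2y/\ell.\tag{17}$$

We use $(\theta+q+\Lambda y)/(\theta+\Lambda)\ge\min\{1,(q+\Lambda y)/\Lambda\}$ and distinguish two cases.

- For $y\ge\frac12$, we have $\ln\min\{1,y\}\ge-2(1-y)_+\ge-\ell(1-y)^2-1/\ell$, which suffices.
- For $y<\frac12$, it suffices to show that $\ln(1+\Lambda y)\ge\ell(2y-y^2)$. On $[0,\frac14]$, concavity gives $\ln(1+\Lambda y)\ge4y\ln(\Lambda/4)\ge2\ell y$. On $[\frac14,\frac12]$, use $\ln(\Lambda/4)\ge\frac34\ell$. Both bounds hold for large $\Lambda$.

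*Step 2: combining the scales.* Apply (17) to the eigenvalues of $A_s$. By (9),

$$\mathbb E\operatorname{tr}(\mathrm{Id}-A_s)^2/d=1-a+sa',\qquad\langle sa'\rangle\le\frac{a(s_2)}\Lambda\le\frac{2I(s_2)}\Lambda.$$

Together with the bound on $\langle a\rangle$ in (16), this gives

$$\Big\langle\frac{\mathbb E\ln\det(\theta\,\mathrm{Id}+Q_s+\Lambda A_s)-c_K\,\mathbb E\operatorname{tr}Q_s}{2d}\Big\rangle\ge\frac{\ln(\theta+\Lambda)}2-\frac{\ell\delta}2-\frac\eta\ell-\frac\ell\Lambda I(s_2)-O(\lambda^{-2}).$$

By (7), $\hat n\ge I(1)-\hat\rho-h(U|S)$. Insert (11) and Lemma 5, average over $s$, and then use (16). The terms in $\Delta$ and $P_s\xi$ cancel, leaving

$$\hat n\ge\Big(1-\frac\ell\Lambda\Big)I(s_2)+\frac\eta2\ln s_2+\frac{\ln(\theta+\Lambda)-\delta\ln\Lambda+\eta-\theta\delta}2-\frac\eta\ell-O(\lambda^{-2}).$$

Lemma 3 gives $I(s_2)\ge\frac\eta2\ln(u/s_2)-O(\lambda^{-3})$, where $\ln(u/s_2)=3\ln\lambda$. Since $\eta\ge1/\lambda$, we conclude that for every $\theta\ge0$,

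$$2\hat n\ge\eta\ln u+\ln(\theta+\Lambda)-\delta\ln\Lambda+\eta-\theta\delta-O(\eta/\ln\lambda).\tag{18}$$

*Step 3: the two regimes.* Suppose first that $\delta\Lambda\ge1$. Take $\theta=0$ and $z=(1-1/\Lambda)/\eta$, which is at least one. Then (18) gives

$$2\hat nz\ge(1-1/\Lambda)\ln(eu\Lambda)-O(1/\ln\lambda)=\ln(u\Lambda)-O(1/\ln\lambda).$$

With a suitable implicit constant, the expression in braces in (15) is therefore at most $z+1/(\eta\Lambda)=1/\eta$.

Suppose next that $\delta\Lambda<1$. Take $\theta=1/\delta-\Lambda$ and $z=1$. Then (18) gives $2\hat n\ge\ln(u/\delta)-O(1/\ln\lambda)$. The expression in braces is at most $1+\delta/\eta=1/\eta$. This proves (15).

*Step 4: from Fisher information to error.* Let $\Phi_0$ be the right side of Theorem 2, with $C$ large enough. As $T\to\infty$, we have $\hat\rho\to\rho\ln2$. So for large $T$, Lemma 1 and (15) bound the Fisher trace of the transcript by $dT/\Phi_0$ at every $w^*$.

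Choose a fixed smooth prior supported in the interior of $\mathcal W$, whose Fisher information in $\vartheta$ has finite trace $J_0$. The van Trees inequality [20] gives

$$\mathcal R_{d,T}(n,\rho)\ge\frac{\sigma^2}{\mu^2d}\cdot\frac{d^2}{dT/\Phi_0+J_0}.$$

Letting $T\to\infty$ proves the theorem. The same argument with $\eta\le1$ shows that $\Phi^*\ge1$ for all $n$ and $\rho$. ■

#### 8) PROOF OF COROLLARY 1

Fix $n$, and put $E_n=E^C(n)/n$ and $\Gamma_n=E^{UL}/E_n$. Write $\rho=ny/(\Gamma_n\ln\Gamma_n)$.

If $y>\ln^3\Gamma_n$, then $\Phi^*\ge1$ shows that the objective in (2) exceeds $E_n\ln^2\Gamma_n$. Otherwise $\rho\to0$, and Theorems 1 and 2 show that the objective equals

$$\frac{E_n}{\ln4}\Big(1+\frac y{\ln\Gamma_n}\Big)\Big(\ln\frac{e\Gamma_n\ln\Gamma_n}y+o(1)\Big).$$

The last factor is at least $(1-o(1))\ln\Gamma_n$. The product of the two brackets is therefore at least

$$\ln(e\Gamma_n\ln\Gamma_n)-\ln y+(1-o(1))y-o(1)\ \ge\ \ln(e^2\Gamma_n\ln\Gamma_n)-o(1).$$

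The choice $y=1$ attains this bound up to $o(1)$. Among the finitely many values of $n$, those with the smallest $E_n$ are optimal for large $E^{UL}$. ■
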